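# Optimal Acceleration of Consensus and Stochastic Quadratic Optimization Under Multiplicative Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random link weights, relative-state-dependent link noises and sampled regressors all perturb a matrix–vector product by an error proportional to the current state. We determine how much acceleration survives such errors. Let the spectrum lie in $[\mu,\kappa\mu]$ with $\kappa=4^\ell$, and let the error be a martingale difference whose noise-to-signal ratio in the band $[4^{l-1}\mu,4^l\mu]$ is at most $\rho_l$. For quadratic minimization to high accuracy in unrestricted dimension, the optimal number of queries per digit, over all algorithms, is
$$\sqrt\kappa+\Big(\sum_{l=1}^{\ell}\sqrt{2^l\rho_l}\Big)^2$$
up to universal constants. A recursion with $\ell+1$ momentum vectors attains it. When the noise is described by a single spectral measure, we also find the exact trade-off between rounds and measurement effort for linear schemes, in terms of Green functions. We apply the results to random digraphs whose conditional mean is a fixed connected undirected graph, with no additive noise and with errors uncorrelated across receivers. If weights and degrees are of order one and the noise intensity is $\sigma$, consensus takes $O(\sqrt\kappa\,(1+\sigma^2\ln^2\kappa))$ rounds per digit, and no linear scheme achieves a better order on this class. Further applications concern Gaussian least squares and distributed subgradient methods.

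## I. Introduction

### A. Related work

Chen, Fradkov, Fu, Fu and Li [1] study distributed stochastic optimization over random digraphs that are balanced only in conditional expectation. Three perturbations in their model are multiplicative: the fluctuations of the weights, the link noises that depend on relative states, and the sampling error of the regressors. In [1] and in the consensus results of [2], [3], such perturbations are controlled by a small gain in a memoryless update. This ensures convergence, but the number of rounds is then at least of the order of the condition number $\kappa$. These works do not ask how fast the best possible algorithm is.

Without noise the answer is classical. Chebyshev acceleration takes $O(\sqrt\kappa)$ rounds per digit and underlies optimal decentralized methods [4]. One memory vector gives the best worst-case consensus rate [5], [6]. For a general spectral set, the optimal rate is the value at the origin of a Green function [7].

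With multiplicative noise, several particular methods are known to accelerate. Even et al. [8] treat randomized gossip in which both ends of an edge are activated together. Jain et al. [9] accelerate streaming least squares. For Gaussian regressors in $\mathbb R^d$ with covariance $H\ge\mu I$, their time constant is of order $\sqrt{d\operatorname{Tr}(H)/\mu}$. Morwani et al. [10] study the trade-off between samples and serial time for specific momentum methods. Yue et al. [11] obtain bounds involving $\operatorname{Tr}(H^{1/2})$ for zeroth-order optimization, and Vasin and Gasnikov [12] apply potential theory to oracles with relative errors.

The closest work is that of Yarotsky [13]. He identifies stationary stochastic gradient methods with contours in the plane, writes their noise gain as an integral over the contour, and optimizes over contours with a corner for power-law spectra. His finite-memory methods, like aggregated momentum [14], use geometrically spaced damping factors. Our recursion has this form too, and our functional $J$ below extends his integral to sets that need not be connected. To our knowledge, the optimal rate over all algorithms, or over all time-varying linear schemes, has not been determined.

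### B. Main contribution

We treat these perturbations as one problem, that of iterating with noisy matrix–vector products. The contributions are as follows.

I. We find the query complexity of quadratic minimization under any prescribed band-by-band noise profile, up to universal constants (Theorems 3.1 and 3.2). The lower bound covers adaptive, nonlinear and randomized algorithms with unlimited memory. It requires large dimension, and it matches the upper bound at polynomially small accuracies. The key step is Lemma 3.2. Feeding the output of a scheme back to its input turns the level set of its residual polynomial into eigenvalues, and Schur's inequality then compares this set with the noise that the scheme amplifies.

II. For a single problem whose noise is described by a spectral measure, we determine exactly the closure of the attainable pairs (rounds per digit, effort per digit) over all linear schemes (Theorem 3.3). This is a stochastic counterpart of the Green function formula. The optimum is approached by recurrences of orthogonal polynomials on curves around the spectrum.

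III. Chebyshev acceleration survives multiplicative noise on every connected undirected mean graph, provided that the errors at different receivers are uncorrelated (Theorem 3.4). The realized digraphs may be unbalanced and have negative weights. For weights and degrees of order one, the price is a factor $1+\sigma^2\ln^2\kappa$, and linear schemes cannot avoid it on the class. For Gaussian least squares we improve the time constant of [9], by a power of $d$ for eigenvalues $j^{-a}$ with $a>1$, and keep the order of the statistical error (Theorem 3.5).

### C. Notations and symbols

$\|\cdot\|$: the Euclidean norm; $\|\cdot\|_F$: the Frobenius norm; $\|u\|_H^2=u^THu$; $H^\dagger$: the pseudoinverse of $H$; $\Pi_0$: the orthogonal projector onto $\ker H$; $P=I-\Pi_0$; $\mathbf 1_N$: the vector of $N$ ones; $\otimes$: the Kronecker product; $\delta_\lambda$: the unit mass at $\lambda$; $E$: expectation.

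## II. Problem formulation

Let $H$ be a real symmetric positive semidefinite matrix and $\{\mathcal F(k)\}$ a filtration. In round $k\ge0$, an $\mathcal F(k-1)$-measurable vector $u(k)$ produces the $\mathcal F(k)$-measurable measurement
$$y(k)=Hu(k)+e(k),\qquad E[e(k)\mid\mathcal F(k-1)]=0. \tag{1}$$

**Assumption 2.1.** The nonzero eigenvalues of $H$ lie in $[\mu,\Lambda]$, where $\mu>0$, $\Lambda=\kappa\mu$ and $\kappa=4^\ell$ for an integer $\ell\ge1$.

Let $\Delta_1=[\mu,4\mu]$ and $\Delta_l=(4^{l-1}\mu,4^l\mu]$ for $2\le l\le\ell$. Let $\Pi_l$ be the spectral projector of $H$ for $\Delta_l$.

**Assumption 2.2.** There are positive constants $\rho_1,\dots,\rho_\ell$ such that
$$E\big[\|\Pi_le(k)\|_{H^\dagger}^2\mid\mathcal F(k-1)\big]\le\rho_l\|u(k)\|_H^2 .$$

Since $\|Hu\|_{H^\dagger}=\|u\|_H$, the constant $\rho_l$ is a noise-to-signal ratio. For an empty band it can be taken arbitrarily small. Denote
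$$W=\Big(\sum_{l=1}^\ell\sqrt{2^l\rho_l}\Big)^2,\qquad \tau=\sqrt\kappa+W. \tag{2}$$

We consider two instances of (1).

*The quadratic problem.* Here $H$ is positive definite, and the cost is $\frac12\|x-x^*\|_H^2$ with $H$ and $x^*$ unknown. A gradient query at $x(k)$ returns (1) with $u(k)=x(k)-x^*$.

*The network problem.* Node $i\in\{1,\dots,N\}$, $N\ge2$, holds $u_i(k)\in\mathbb R^n$. As in [1], it obtains
$$y_i(k)=\sum_j a_{ij}(k)\Big(u_i(k)-u_j(k)-\psi_{ji}\big(u_j(k)-u_i(k)\big)\xi_{ji}(k)\Big),$$
where $a_{ij}(k)$ are random weights, $\xi_{ji}(k)$ are link noises and $\psi_{ji}$ are intensity functions.

**Assumption 2.3.** The stacked vectors satisfy (1) with $H=L\otimes I_n$. Here $L$ is the Laplacian of a fixed connected undirected graph whose nonzero weights $\bar a_{ij}$ are normalized to be at least $1$. Moreover, $E[e_i^T(k)e_j(k)\mid\mathcal F(k-1)]=0$ for $i\ne j$, and for some $\sigma>0$,
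$$E\big[\|e_i(k)\|^2\mid\mathcal F(k-1)\big]\le\sigma^2\sum_j\bar a_{ij}\|u_i(k)-u_j(k)\|^2. \tag{3}$$

For example, let $|\psi_{ji}(v)|\le\sigma_{ji}\|v\|$. Given $\mathcal F(k-1)$, let all $a_{ij}(k)$ and $\xi_{ji}(k)$ be independent, with means $\bar a_{ij}$ and $0$. Then (3) holds whenever the conditional moments satisfy $\operatorname{Var}(a_{ij})+\sigma_{ji}^2E[a_{ij}^2]E\|\xi_{ji}\|^2\le\sigma^2\bar a_{ij}$. In the network problem, $\Pi_0x$ is the average of $x$ replicated at all nodes, and $Px$ is the consensus error.

A *linear scheme* with $T\ge1$ rounds and input $x$ has the form
$$u(k)=a_kx+\sum_{s<k}M_{ks}y(s)\quad(0\le k<T),\qquad \hat x=x+\sum_{s<T}h_sy(s),$$
with arbitrary real coefficients fixed in advance. In a network, all nodes use the same coefficients. The class includes all prescribed step size schedules, momentum terms, restarts and iterate averages. The *contraction factor* of a scheme is the least $\gamma$ such that $E\|\hat x\|_H^2\le\gamma\|x\|_H^2$ for all $x$.

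The matrix $M$ is strictly lower triangular, so the entries of
$$A(w)=(I-wM)^{-1}a,\quad \Gamma(w)=(I-wM)^{-1}M,\quad B^T(w)=h^T(I-wM)^{-1},\quad p(w)=1+wh^TA(w)$$
are polynomials of degree at most $T$. Solving the recursion gives
$$u(k)=A_k(H)x+\sum_{s<k}\Gamma_{ks}(H)e(s),\qquad \hat x=p(H)x+\sum_{s<T}B_s(H)e(s). \tag{4}$$

For the exact result, a scheme may also assign an *effort* $b_k>0$ to round $k$, which divides the noise covariance by $b_k$. An integer effort is realized by averaging $b_k$ measurements of the same vector. Unless stated otherwise, $b_k=1$.

**Assumption 2.4.** The conditional law of $e(k)$ depends only on $u(k)$ and $b_k$. There is a finite positive measure $\nu$, whose support is the set of nonzero eigenvalues of $H$, such that for every real polynomial $f$,
$$E\big[\|f(H)e(k)\|_H^2\mid\mathcal F(k-1)\big]=b_k^{-1}\|u(k)\|_H^2\int f^2d\nu. \tag{5}$$

On a vertex-transitive graph, $Lf(L)^2$ has constant diagonal. Hence equality in (3) gives (5) with
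$$\nu=\frac{2\sigma^2}{N}\sum_j\lambda_j\delta_{\lambda_j}, \tag{6}$$
where $\lambda_j$ are the eigenvalues of $L$.

We now define the algorithm. Let
$$\tau_0=3\sqrt\kappa+2450W,\qquad T_0=\lceil7\tau_0\rceil,\qquad \eta=\frac1{\mu\tau_0^2},\qquad \beta_0=\phi_0=1,$$
$$\beta_l=1-\frac{2^l}{\tau_0},\qquad \phi_l=\sqrt{2^l\rho_l/W},\qquad 1\le l\le\ell .$$
Thus $\sum_{l\ge1}\phi_l=1$. Let $\iota(0)=1/2$ and $\iota(k)=1$ for $k\ge1$. Starting from $u(0)=y(0)=0$ and $m_l(-1)=0$, set
$$m_l(k)=\beta_lm_l(k-1)+\iota(k)x-y(k),\qquad u(k+1)=u(k)+\eta\sum_{l=0}^\ell\phi_lm_l(k). \tag{7}$$
Let $q(k)$ be the scalar sequence generated by (7) with $x=1$ and $y\equiv0$. The output after $T$ rounds is
$$\hat x(T)=\frac1{Q_T}\sum_{k=1}^Tu(k),\qquad Q_T=\sum_{k=1}^Tq(k). \tag{8}$$

In a network, each node runs (7)–(8) on its own block. For the quadratic problem, $x$ is the starting point, and $y(k)$ is $q(k)$ times the answer to a query at $u(k)/q(k)$. Then $u(k)-q(k)x^*$ obeys (1), (7) and Assumption 2.2, with input $x-x^*$ and output $\hat x(T)-x^*$.

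## III. Main results

Given a compact set $\Sigma\subset(0,\infty)$, call a compact set $\mathcal D\subset\mathbb C\setminus\{0\}$ *admissible* if it is symmetric about the real axis, has connected complement and contains $\Sigma$ in its interior. Let $g(\mathcal D)$ be the value at $0$ of the Green function of its complement with pole at infinity. Let $\omega_{\mathcal D}$ be its equilibrium measure, which is the harmonic measure at infinity [15]. For a measure $\nu$ on $\Sigma$, define
$$J(\mathcal D,\nu)=\iint\frac{d\nu(\lambda)\,d\omega_{\mathcal D}(w)}{|w-\lambda|^2}.$$
For a lemniscate $\mathcal D=\{|p|\le r\}$ with $\deg p=m$, we have
$$g(\mathcal D)=\frac1m\ln\frac{|p(0)|}r,\qquad \int F\,d\omega_{\mathcal D}=\frac1{2\pi m}\int_0^{2\pi}\sum_{p(w)=re^{i\theta}}F(w)\,d\theta. \tag{9}$$

### A. The optimal rate and the algorithm (7)–(8)

**Theorem 3.1.** *Under Assumptions 2.1–2.2, the algorithm (7)–(8) satisfies, for every input $x$ and every $T\ge1$,*
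$$\sum_{k=1}^TE\|u(k)\|_H^2\le8T\|x\|_{H^\dagger}^2,\qquad E\|\hat x(T)\|_H^2\le288\,\mu^2\Big(\frac{\tau_0}T\Big)^4\|x\|_{H^\dagger}^2. \tag{10}$$
*Its contraction factor after $T_0$ rounds is at most $1/8$. Restarted every $T_0$ rounds, it reduces the expected cost of the quadratic problem by a factor $\epsilon\le1/2$ in $O(\tau\ln(1/\epsilon))$ queries.*

**Theorem 3.2.** *Fix $\mu,\ell,\rho_1,\dots,\rho_\ell$ and $T\ge1$, and let $\vartheta=\min_l(16^l\rho_l)/\sum_l16^l\rho_l$. In some sufficiently large dimension, the following holds. For every adaptive randomized algorithm with $T$ queries and output $\hat x$, there is a quadratic problem satisfying Assumptions 2.1–2.2, with $x^*\neq0$, on which*
$$E\|\hat x-x^*\|_H^2\ge\frac{\vartheta}{4(T+1)^2}\,e^{-228T/\tau}\,\|x^*\|_H^2.$$

Consequently, the query complexity from the starting point $0$ is $\Theta(\tau\ln(1/\epsilon))$, with universal constants, once $\epsilon$ is below a fixed power of $\vartheta/\tau$.

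The proofs rest on three lemmas, which are proved in Appendix A. For the first, define
$$K(z)=\frac{\eta z}{1-z}\sum_{l=0}^\ell\frac{\phi_l}{1-\beta_lz},\qquad \frac{K(z)}{1+\lambda K(z)}=\sum_{j\ge1}G_j(\lambda)z^j,\qquad s_k=\frac{G_k}2+\sum_{j<k}G_j .$$

**Lemma 3.1.** *For $\lambda\in\Delta_l$ and $k\geq1$,*
$$0\le s_k(\lambda)\le\frac2\lambda,\qquad \lambda^2\sum_{j\ge1}G_j(\lambda)^2\le\frac{1225\cdot2^l}{\phi_l\tau_0}.$$
*Also, $\eta j\le G_j(0)\le2\eta j$ and $\eta k^2/2\le s_k(0)\le\eta k^2$.*

**Lemma 3.2.** *Let $\nu$ be a finite positive measure on $\Sigma$, and let $A,\Gamma,B,p$ come from a linear scheme with $T$ rounds. Suppose that $v_k\ge0$, $b_k>0$ and $r\in(0,1)$ satisfy*
$$\int\Big(A_k^2+\sum_{s<k}v_s\Gamma_{ks}^2\Big)d\nu\le b_kv_k,\qquad 0\le k<T, \tag{11}$$
$$p(\lambda)^2+\sum_sv_sB_s(\lambda)^2<r^2,\qquad\lambda\in\Sigma. \tag{12}$$
*Then $\mathcal D=\{|p|\le r\}$ is admissible, and*
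$$T\ge\frac{\ln(1/r)}{g(\mathcal D)},\qquad \sum_kb_k\ge\frac{J(\mathcal D,\nu)}{g(\mathcal D)}\ln\frac1r. \tag{13}$$

**Lemma 3.3.** *Let $0<\mu<\Lambda$ be arbitrary, and let $\nu$ have a bounded density $\nu'$ on $\Sigma=[\mu,\Lambda]$. Every admissible lemniscate satisfies*
$$g(\mathcal D)\le\ln\frac{\sqrt\Lambda+\sqrt\mu}{\sqrt\Lambda-\sqrt\mu},\qquad \frac{J(\mathcal D,\nu)}{g(\mathcal D)}\ge\frac1{16\pi\sqrt\mu}\Big(\int_\mu^\Lambda\sqrt{\nu'(\lambda)}\,\lambda^{-5/4}d\lambda\Big)^2.$$

**Proof of Theorem 3.1.** In generating functions, (7) reads $u=K(\iota x-y)$. Hence
$$u(k)=s_k(H)x-\sum_{t<k}G_{k-t}(H)e(t),\qquad q(k)=s_k(0). \tag{14}$$
The terms in the first formula are orthogonal in mean square. By Lemma 3.1, Assumption 2.2 and $\sum_{l\geq1}2^l\rho_l/\phi_l=W$,
$$\sum_{j\ge1}E\|G_j(H)e(t)\|_H^2\le\frac{1225W}{\tau_0}E\|u(t)\|_H^2\le\frac12E\|u(t)\|_H^2. \tag{15}$$
Thus $V=\sum_{k\le T}E\|u(k)\|_H^2$ is finite and satisfies $V\le4T\|x\|_{H^\dagger}^2+V/2$. This is the first bound in (10). The second follows from $E\|\hat x(T)\|_H^2\le TV/Q_T^2$ and $Q_T\ge\eta T^3/6$. Finally, $\mu^2\|x\|_{H^\dagger}^2\le\|x\|_H^2$ and $288/7^4<1/8$. The same bound applies conditionally at each restart. ∎

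**Proof of Theorem 3.2.** Let $\nu$ have the constant density $4^l\mu\rho_l/3$ on $\Delta_l$. Then $\int_{\Delta_l}\lambda^{-2}d\nu=\rho_l$ and $\min_l\nu(\Delta_l)=\vartheta\,\nu(\mathbb R)$. Also,
$$\int\sqrt{\nu'}\,\lambda^{-5/4}d\lambda=\frac{4(\sqrt2-1)}{\sqrt3}\,\mu^{1/4}\sqrt W .$$
By Lemma 3.3, every lemniscate admissible for $[\mu,\Lambda]$ satisfies
$$g(\mathcal D)\le4/\sqrt\kappa,\qquad J(\mathcal D,\nu)/g(\mathcal D)\ge W/55. \tag{16}$$

On each band, take the Gauss quadrature of $\lambda^{-2}d\nu$ with $T+2$ nodes. Denote all nodes by $\lambda_j$ and their positive weights by $\nu_j/\lambda_j^2$. Then $\sum_j\nu_j\delta_{\lambda_j}$ and $\nu$ agree on polynomials of degree at most $2T$, and the weights in $\Delta_l$ sum to $\rho_l$.

Let $H_0$ have each eigenvalue $\lambda_j$ with multiplicity $m>2T$ and spectral projector $P_j$. Choose $x_0$ with $\lambda_j\|P_jx_0\|^2=\nu_j$. Let $\xi(k)$ be independent centered Gaussian vectors with covariance $\sum_j\nu_jP_j/(m\lambda_j)$. For an independent Haar orthogonal matrix $O$, set
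$$H=OH_0O^T,\qquad x^*=-Ox_0,\qquad e(k)=\sqrt{v_k}\,O\xi(k),\qquad v_k=\|x(k)-x^*\|_H^2 .$$
Assumptions 2.1–2.2 hold for every fixed $O$, and $\|x^*\|_H^2=\nu(\mathbb R)$.

Write $x(T)=\hat x$. Lemma B.1 provides independent standard Gaussian vectors $\zeta(0),\dots,\zeta(T)$, independent of the $\xi(k)$, such that
$$O^Tx(k)\in\operatorname{span}\{O^Ty(s),\ s<k;\ \ \zeta(s),\ s\le k\}. \tag{17}$$
On each sample path, the coefficients of the $O^Ty(s)$ in (17) define a linear scheme with all $a_k=1$. As in (4),
$$P_jO^T(x(k)-x^*)=A_k(\lambda_j)P_jx_0+\sum_{s<k}\Gamma_{ks}(\lambda_j)\sqrt{v_s}\,P_j\xi(s)+R_{jk},\qquad k<T,$$
where $R_{jk}$ is a combination of the $P_j\zeta(s)$. For $k=T$ the same holds with $p$ and $B_s$.

Consider the vectors $\sqrt{\lambda_j/\nu_j}\,P_jx_0$, $\sqrt{\lambda_j/\nu_j}\,P_j\xi(s)$ and $m^{-1/2}P_j\zeta(s)$. Their Gram matrix tends to $I$ in probability as $m\to\infty$, and its law does not depend on the algorithm. Fix $m$ so that, with probability at least $1/2$, it is at least $I/2$ for every $j$. On this event, whatever the realized coefficients are, (11) holds with $b_k=2$, and
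$$\int\Big(p^2+\sum_sv_sB_s^2\Big)d\nu\le2\|\hat x-x^*\|_H^2 .$$

Expansion in Legendre polynomials shows that $\max_{\Delta_l}f^2\le(T+1)^2\nu(\Delta_l)^{-1}\int f^2d\nu$ whenever $\deg f\le T$. Therefore (12) holds on $[\mu,\Lambda]$ if
$$r^2>r_0^2:=\frac{2(T+1)^2\|\hat x-x^*\|_H^2}{\vartheta\|x^*\|_H^2}.$$
For each $r\in(r_0,1)$, Lemma 3.2 and (16) give $\sqrt\kappa\ln(1/r)\le4T$ and $W\ln(1/r)\le110T$. Hence $r_0\ge e^{-114T/\tau}$ on the event. Taking expectations proves the bound on average over $O$, and so for some $O$. ∎

### B. The exact trade-off for a given problem

Call $(t,s)\in(0,\infty)^2$ *attainable* if some linear scheme with $T$ rounds and total effort $S=\sum_kb_k$ has contraction factor at most $\exp(-2\max\{T/t,S/s\})$. On repetition, such a scheme spends at most $t$ rounds and $s$ units of effort per factor $e$ in the root mean square error.

**Theorem 3.3.** *Under Assumption 2.4, the closure of the set of attainable pairs equals the closure of*
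$$\bigcup_{\mathcal D}\Big\{(t,s):\ t\ge\frac1{g(\mathcal D)},\ \ s\ge\frac{J(\mathcal D,\nu)}{g(\mathcal D)}\Big\},$$
*where $\mathcal D$ ranges over the sets admissible for $\operatorname{supp}\nu$. If all efforts must equal $1$, the infimum of the $t$ for which $(t,t)$ is attainable lies between*
$$\inf_{\mathcal D}\frac{\max\{1,J(\mathcal D,\nu)\}}{g(\mathcal D)}\qquad\text{and}\qquad\inf_{\mathcal D}\frac{1+J(\mathcal D,\nu)}{g(\mathcal D)}.$$

Thus noise replaces the spectrum by a neighbourhood of it. A thinner neighbourhood needs fewer rounds but brings its boundary closer to the poles in $J$. The proof is in Appendix C. Its converse part is the following lemma, proved in Appendix A.

**Lemma 3.4.** *Let Assumption 2.4 hold, possibly with "$\ge$" in (5). Suppose that a linear scheme satisfies $E\|\hat x\|_H^2\le\gamma\|x\|_H^2$ for all $x$, or $E\|P\hat x\|^2\le\gamma\|Px\|^2$ for all $x$. Then the conclusion of Lemma 3.2 holds for every $r\in(\sqrt\gamma,1)$.*

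### C. Special cases

We first consider networks.

**Theorem 3.4.** *Consider the network problem under Assumptions 2.1 and 2.3.*

*(i) Assumption 2.2 holds with $\rho_l=32\sigma^2/(2^l\sqrt\mu)$. Thus $\phi_l=1/\ell$ for $l\geq1$, and*
$$T_0=O\big(\sqrt\kappa+\sigma^2\mu^{-1/2}\ln^2\kappa\big).$$
*The algorithm (7)–(8) satisfies $E[\Pi_0\hat x(T)]=\Pi_0x$ and, for all $T\ge1$,*
$$E\|\hat x(T)-\Pi_0x\|^2\le288\Big(\frac{\tau_0}T\Big)^4\|Px\|^2+\frac{576\sigma^2}{NT}\|x\|_{H^\dagger}^2. \tag{18}$$
*At $T=T_0$, the right side is at most $\frac14\|Px\|^2$.*

*(ii) Let $\mu<1$ and $\Lambda\ge16$. If one linear scheme satisfies $E\|P\hat x\|^2\le\frac14\|Px\|^2$ for all $x$ and all networks with the given $\mu,\Lambda,\sigma$, then*
$$T\ge\max\Big\{\frac{\sqrt\kappa}{16},\ \frac{\sigma^2\ln^2(1/\mu)}{448\pi\sqrt\mu}\Big\}.$$
*Hence $T_0$ is optimal among such schemes, up to a universal constant, when $16\le\Lambda\le1/\mu$.*

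*(iii) On any network with equality in (3), a linear scheme with $E\|P\hat x\|^2\le\frac14\|Px\|^2$ for all $x$ satisfies*
$$E\|\hat x-\Pi_0x\|^2\ge\frac{\sigma^2}{2NT}\|x\|_{H^\dagger}^2 .$$

By (iii), the last term of (18) has the optimal order on each such network and for each input.

Next consider streaming regression. The regressors $\varphi(k)\sim N(0,H)$ in $\mathbb R^d$ are independent, and $H$ is positive definite. The responses are $\varphi^T(k)x^*$ plus independent centered noises of variance $\sigma_0^2$. Each query returns the gradient of half the squared residual of one fresh sample.

**Theorem 3.5.** *Let Assumption 2.1 hold, and let $H$ have at most $d_l$ eigenvalues in $\Delta_l$, where the $d_l$ are positive integers. Put $W_d=(\sum_l\sqrt{2^ld_l})^2$.*

*(i) Take $\rho_l=2d_l$, so that $T_0=O(W_d)$. Given $T\ge4T_0$ samples, make $\lfloor T/(2T_0)\rfloor$ successive runs of (7)–(8) of length $T_0$, and then one run on the remaining samples. For universal constants $c,C>0$,*
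$$E\|\hat x-x^*\|_H^2\le e^{-cT/W_d}\|x-x^*\|_H^2+C\,\frac{\sigma_0^2d}T .$$

*(ii) Let $\sigma_0=0$ and $d=\sum_ld_l$. A linear scheme, applied to the error $x-x^*$, whose contraction factor is at most $1/4$ for every such $H$ uses at least $W_d/110$ samples.*

Both theorems are proved in Appendix D.

### D. Discussion on the assumptions

**Remark 3.1.** The errors at different receivers cannot be allowed to be arbitrarily correlated. On the cycle with $N\ge4$ nodes, let $\psi_{ji}=0$ and $a_{i,i\pm1}(k)=1\pm\sigma\xi(k)$, with one standard Gaussian $\xi(k)$ per round. Then (3) holds with $2\sigma^2$ in place of $\sigma^2$. The eigenspace of $\lambda=4\sin^2(\pi/N)$ is invariant, and on it (5) holds with $\nu=\nu_0\delta_\lambda$, where $\nu_0=4\sigma^2\sin^2(2\pi/N)\ge\sigma^2\lambda$. Inequality (A.1) with $F(w)=\lambda/(\lambda-w)$ gives $J/g\ge2\sigma^2/\lambda$. By Lemma 3.4, every linear scheme needs $\Omega(\sigma^2N^2)$ rounds per digit.

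**Remark 3.2.** Assumption 2.3 is narrower than the network model of [1], which also permits additive link noises and time-varying conditional means. Some restriction on time variation is needed for acceleration, since the worst-case dependence on the network condition number is linear for arbitrarily varying graphs, even without noise [16].

**Remark 3.3.** Theorem 3.2 applies to all algorithms, but it concerns the class defined by Assumptions 2.1–2.2. The lower bounds in Theorems 3.3–3.5 concern specific noises and apply only to linear schemes. They do not cover, for example, storing $d$ noiseless samples and solving the resulting linear system.

### E. Convergence rate with strongly convex local costs

We return to minimizing $\sum_{i=1}^Nf_i$ over the network. Let each $f_i:\mathbb R^n\to\mathbb R$ be $\mu_f$-strongly convex, possibly nondifferentiable. Let $z^*$ be the minimizer and $X^*=\mathbf 1_N\otimes z^*$. Let $d^*$ stack subgradients $d_i^*\in\partial f_i(z^*)$ whose sum is zero.

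At the stacked state $X(t)$, the nodes obtain $\tilde d(t)$, whose conditional mean stacks local subgradients. Suppose that, conditionally on the past,
$$E\|\tilde d(t)\|^2\le C_1^2\|X(t)-X^*\|^2+NC_2^2,\qquad \|d^*\|^2\le NC_2^2. \tag{19}$$
The linear growth conditions of [1] imply (19) for suitable $C_1,C_2$. Define $X(t+1)$ as the output of $T_0$ rounds of (7)–(8) with input $X(t)-\alpha(t)\tilde d(t)$ and the parameters of Theorem 3.4(i).

**Theorem 3.6.** *Let Assumptions 2.1 and 2.3 and condition (19) hold. Take $\alpha(t)=2/(\mu_f(t+t_0))$ with $t_0=\max\{2,4C_1^2/\mu_f^2\}$. Then, for $t\ge1$,*
$$\frac1NE\|X(t)-X^*\|^2\le\frac{t_0^2}{Nt^2}\|X(0)-X^*\|^2+\frac{20C_2^2}{\mu_f^2t}.$$

After $k$ communication rounds, the leading term is therefore
$$O\Big(\frac{C_2^2\,(\sqrt\kappa+\sigma^2\mu^{-1/2}\ln^2\kappa)}{\mu_f^2\,k}\Big).$$
The proof is in Appendix D. We claim no matching lower bound for this problem.

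## IV. Worked examples

*One eigenvalue.* Let $\nu=\nu_0\delta_\lambda$. The disc with center $\lambda+\nu_0/\lambda$ and squared radius $\nu_0+\nu_0^2/\lambda^2$ has $J=1$ and $g=\frac12\ln(1+\lambda^2/\nu_0)$. This recovers the contraction factor $\nu_0/(\lambda^2+\nu_0)$ of the best constant gain.

*Cycles and tori.* Fix $\sigma$. On a cycle, a constant gain needs order $N^2$ rounds per digit, whereas (7)–(8) needs $O(N\ln^2N)$. The proof of Theorem 3.4(ii) shows that this order is optimal for linear schemes when the common edge weight is known only to lie in $[1,4]$. On a torus of fixed dimension $D\ge2$, the fraction of eigenvalues in $(0,\lambda]$ is $O(\lambda^{D/2})$. One can then take $\rho_l=O((4^l\mu)^{D/2-1})$, the sum in (2) is geometric, and $T_0=O(N^{1/D})$ with no logarithm.

*Regression.* If $d_l$ is the exact number of eigenvalues in $\Delta_l$, then for every $\theta>0$ the Cauchy–Schwarz inequality on $2^l\le\theta$ and on $2^l>\theta$ gives
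$$\sqrt{W_d}\le\sqrt{2\theta d}+\sqrt{8\operatorname{Tr}(H)/(\theta\mu)}.$$
Hence $W_d\le16\sqrt{d\operatorname{Tr}(H)/\mu}$, so our time constant is never of larger order than that of [9]. For eigenvalues $j^{-a}$, $1\le j\le d$, the orders are as follows.

| Exponent | Bound of [9] | $W_d$ |
|---|---|---|
| $1<a<2$ | $d^{(1+a)/2}$ | $d$ |
| $a=2$ | $d^{3/2}$ | $d\ln^2d$ |
| $a>2$ | $d^{(1+a)/2}$ | $d^{a/2}$ |

For $a>2$, one sample per step achieves the order $\sqrt\kappa$ of Chebyshev acceleration with exact gradients.

## V. Conclusions

We have determined, up to universal constants, the high-accuracy query complexity of high-dimensional quadratic minimization under a band-by-band bound on multiplicative noise. For linear schemes and noises described by a spectral measure, we have obtained the exact trade-off between rounds and effort. Under Assumption 2.3, with weights and degrees of order one, accelerated consensus remains possible at a sharp worst-case cost of $1+\sigma^2\ln^2\kappa$.

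The numerical constants have not been optimized. Sharp results for directed mean graphs and for nonquadratic costs remain open.

## Appendix A. Proofs of the lemmas in Section III

*Proof of Lemma 3.1.* We have $G_j(0)=\eta\sum_{l\ge0}\phi_l(1+\beta_l+\dots+\beta_l^{j-1})$, which gives the assertions at $0$.

Fix $\lambda\in\Delta_l$ and write $G=K/(1+\lambda K)$. Put $\varepsilon=\sqrt{\eta\lambda}$ and $\varepsilon_l=1-\beta_l$, so that $\varepsilon_l/2\le\varepsilon\le\varepsilon_l\le1/3$. From
$$K(z)=\eta\sum_{j=0}^\ell\frac{\phi_j}{z^{-1}+\beta_jz-1-\beta_j}$$
we see that $\operatorname{Im}K>0$ when $|z|\le1$ and $\operatorname{Im}z>0$. Also, $K\ge0$ on $[0,1)$ and $|K|\le\eta$ on $[-1,0]$. Thus the rational function $G$ has no pole in the closed unit disc, $G(1)=1/\lambda$, and $\operatorname{Im}G\ge0$ on the upper half circle.

Its Taylor coefficients are $G_j=\frac2\pi\int_0^\pi\operatorname{Im}G(e^{i\theta})\sin j\theta\,d\theta$. Summing them, and using $\int_0^\pi\sin j\theta\cot(\theta/2)\,d\theta=\pi$, gives
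$$s_k=\frac2\pi\int_0^\pi\operatorname{Im}G\,\cot\frac\theta2\,\sin^2\frac{k\theta}2\,d\theta,\qquad \frac1\pi\int_0^\pi\operatorname{Im}G\,\cot\frac\theta2\,d\theta=\frac1\lambda .$$
Hence $0\le s_k\le2/\lambda$.

For $z=e^{i\theta}$ with $0<\theta<\pi$, let $t=2\sin(\theta/2)\in[2\theta/\pi,\theta]$. Then
$$K=-\frac\eta{t^2}\Big(1+\sum_{j\ge1}\phi_j\frac{1-z}{1-\beta_jz}\Big).$$
Each fraction in the sum has nonnegative real part and modulus at most $2$. Its imaginary part is $-\varepsilon_j\sin\theta/(\varepsilon_j^2+\beta_jt^2)$. Therefore
$$\frac\eta{t^2}\le|K|\le\frac{3\eta}{t^2},\qquad \operatorname{Im}K\ge\frac\eta{t^2}\cdot\frac{\phi_l\varepsilon_l\sin\theta}{\varepsilon_l^2+t^2}.$$
By Parseval's identity, $\lambda^2\sum_jG_j^2=\frac1\pi\int_0^\pi\lambda^2|G|^2d\theta$. We split the integral into three ranges.

If $t\le\varepsilon/2$, then $\lambda|K|\ge4$ and $\lambda|G|\le4/3$. This range contributes at most $4\varepsilon/9$.

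If $t\ge3\varepsilon$, then $\lambda|K|\le1/3$ and $\lambda|G|\le9\pi^2\varepsilon^2/(8\theta^2)$. This range contributes at most $\pi^3\varepsilon/64<\varepsilon/2$.

In the remaining range, $\sin^2\theta\ge t^2/2$ and $\varepsilon_l^2\le16t^2$. Hence
$$\frac{\sin\theta\,\operatorname{Im}G}{|G|^2}=\frac{\sin\theta\,\operatorname{Im}K}{|K|^2}\ge\frac{\phi_l\varepsilon_lt^4}{18\eta(\varepsilon_l^2+t^2)}\ge\frac{\phi_l\varepsilon^3}{1224\eta}.$$
Since $\frac1\pi\int_0^\pi\sin\theta\,\operatorname{Im}G\,d\theta=G_1/2=\eta$, this range contributes at most $1224\varepsilon/\phi_l$.

The total is at most $1225\varepsilon_l/\phi_l$, and $\varepsilon_l=2^l/\tau_0$. ∎

*Proof of Lemma 3.2.* We may assume that all $v_k$ are positive. Indeed, choose $t_k>0$ recursively with $\int\sum_{s<k}t_s\Gamma_{ks}^2d\nu\le b_kt_k$, and add a small multiple of $(t_k)$ to $(v_k)$. Both hypotheses are preserved.

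Since $p(0)=1$ and $|p|<r$ on $\Sigma$, the degree $m$ of $p$ satisfies $1\le m\le T$, and $\mathcal D$ is admissible. By (9), $mg(\mathcal D)=\ln(1/r)$. It remains to prove that $mJ(\mathcal D,\nu)\le\sum_kb_k$.

For $c=re^{i\theta}$, let $M_c=M+ah^T/(c-1)$. The determinant formula for a rank-one update gives
$$\det(I-wM_c)=\frac{c-p(w)}{c-1}.$$
So the nonzero eigenvalues of $M_c$, with multiplicities, are the reciprocals of the roots of $p(w)=c$. For $\lambda\in\Sigma$, the Sherman–Morrison formula gives
$$(I-\lambda M_c)^{-1}M_c=\Gamma(\lambda)+\frac{A(\lambda)B^T(\lambda)}{c-p(\lambda)}.$$
The nonzero eigenvalues of this matrix are the numbers $1/(w-\lambda)$ with $p(w)=c$.

Let $D=\operatorname{diag}(\sqrt{v_k})$. By Schur's inequality, the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Conjugating by $D$, we obtain
$$\sum_{p(w)=c}\frac1{|w-\lambda|^2}\le\Big\|D^{-1}\Gamma D+\frac{(D^{-1}A)(DB)^T}{c-p(\lambda)}\Big\|_F^2 .$$
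Now average over $\theta$. The mean of $(c-p(\lambda))^{-1}$ is zero, and the mean of its squared modulus is $(r^2-p(\lambda)^2)^{-1}$. By (12), $\|DB\|^2<r^2-p(\lambda)^2$. Together with (9), this yields
$$m\int\frac{d\omega_{\mathcal D}(w)}{|w-\lambda|^2}\le\|D^{-1}\Gamma D\|_F^2+\|D^{-1}A\|^2=\sum_k\frac1{v_k}\Big(A_k^2+\sum_sv_s\Gamma_{ks}^2\Big).$$
Integration with respect to $\nu$ and (11) complete the proof. ∎

*Proof of Lemma 3.3.* The first bound follows from the monotonicity of the Green function and its value for an interval.

Write $\omega=\omega_{\mathcal D}$. Let $F$ be analytic on the Riemann sphere outside a compact subset of the interior of $\mathcal D$. Then $\int F\,d\omega=F(\infty)$. If $F(\infty)=0$ and $F(0)=1$, the Poisson–Jensen formula for $1-F$ gives
$$g(\mathcal D)\le\int\ln|1-F|\,d\omega\le\frac12\int\big(|1-F|^2-1\big)d\omega=\frac12\int|F|^2d\omega. \tag{A.1}$$

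Assume $\nu\ne0$. Let $\varrho(\lambda)=\pi^{-1}((\lambda-\mu)(\Lambda-\lambda))^{-1/2}$ be the arcsine density. Off $[\mu,\Lambda]$, define
$$f(w)=\int_\mu^\Lambda\frac{\sqrt{\nu'(\lambda)\varrho(\lambda)}}{\lambda-w}\,d\lambda,\qquad \zeta(w)=\sqrt{\frac{\mu-w}{\Lambda-w}},\qquad U(w)=\int\frac{d\nu(\lambda)}{|\lambda-w|^2},$$
where $\operatorname{Re}\zeta>0$. We first show that
$$(\operatorname{Im}f)^2\le2U\operatorname{Re}\zeta. \tag{A.2}$$
By symmetry it suffices to take $\operatorname{Im}w<0$. Write $\mu-w=r_1e^{i\theta_1}$ and $\Lambda-w=r_2e^{i\theta_2}$, with $0<\theta_2<\theta_1<\pi$. The Cauchy transform of $\varrho$ has modulus $(r_1r_2)^{-1/2}$. By the Cauchy–Schwarz inequality,
$$(\operatorname{Im}f)^2\le U\,(\operatorname{Im}w)^2\int\frac{\varrho(\lambda)\,d\lambda}{|\lambda-w|^2}\le U\,\frac{|\operatorname{Im}w|}{\sqrt{r_1r_2}}=U\sqrt{\frac{r_1}{r_2}}\sin\theta_1 .$$
Since $\sin\theta_1\le2\cos(\theta_1/2)\le2\cos((\theta_1-\theta_2)/2)$, we get (A.2).

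Let $\zeta_0=\sqrt{\mu/\Lambda}$ and $\xi=\zeta+\zeta_0=\xi_1+i\xi_2$, and write $f=f_1+if_2$. From $2f_1f_2\xi_2\ge-f_1^2\xi_1/2-2f_2^2\xi_2^2/\xi_1$ we obtain
$$\operatorname{Re}\frac{f^2}\xi=\frac{(f_1^2-f_2^2)\xi_1+2f_1f_2\xi_2}{|\xi|^2}\ge\frac{\xi_1|f|^2}{2|\xi|^2}-\frac{2f_2^2}{\xi_1}.$$
The left side has $\omega$-integral zero, because $f^2/\xi$ is analytic off $[\mu,\Lambda]$ and vanishes at infinity. As $\xi_1\ge\max\{\zeta_0,\operatorname{Re}\zeta\}$, inequality (A.2) gives
$$\zeta_0\int|f/\xi|^2d\omega\le8J(\mathcal D,\nu).$$
Applying (A.1) to $F=2\zeta_0f/(f(0)\xi)$ yields $g(\mathcal D)\le16\zeta_0J(\mathcal D,\nu)/f(0)^2$. Finally, $\varrho(\lambda)\ge1/(\pi\sqrt{\lambda\Lambda})$, so
$$f(0)^2\ge\frac1{\pi\sqrt\Lambda}\Big(\int\sqrt{\nu'}\,\lambda^{-5/4}d\lambda\Big)^2 .$$
The second bound follows. ∎

*Proof of Lemma 3.4.* Repeat the scheme $m$ times, feeding each output to the next run. This is a linear scheme with $mT$ rounds, total effort $m\sum_kb_k$ and residual polynomial $p^m$. Its contraction factor is $O(\gamma^m)$, since the two seminorms are equivalent.

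Choose an input with $\|f(H)x\|_H^2=\int f^2d\nu$ for all $f$, and put $v_k=E\|u(k)\|_H^2/b_k$. By (4) and (5), the repeated scheme satisfies (11) and
$$\int\Big(p^{2m}+\sum_sv_sB_s^2\Big)d\nu=O(\gamma^m).$$
The measure $\nu$ has finitely many atoms, so (12) holds with $r^m$ in place of $r$ for large $m$. Apply Lemma 3.2, note that $\{|p^m|\le r^m\}=\{|p|\le r\}$, and divide by $m$. ∎

## Appendix B. Supplementary lemmas

The first lemma is a version of the rotation argument of oracle complexity; see [17], [18].

**Lemma B.1.** *In the proof of Theorem 3.2, on an enlarged probability space, there are independent standard Gaussian vectors $\zeta(0),\dots,\zeta(T)$, independent of the $\xi(k)$, for which (17) holds.*

*Proof.* Condition on the algorithm's random seed and on all $\xi(k)$. Let $S_0=\{0\}$. At step $k$, choose from the history a unit vector $z(k)\perp S_k$ with $x(k)\in S_k+\mathbb Rz(k)$. For $k<T$, let $S_{k+1}=S_k+\mathbb Rz(k)+\mathbb Ry(k)$.

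We reveal $O$ gradually. At step $k$, first reveal $O^Tz(k)$. This determines $O^Tx(k)$, hence $v_k$, and hence
$$O^Ty(k)=H_0\big(x_0+O^Tx(k)\big)+\sqrt{v_k}\,\xi(k).$$
Then reveal the image $y(k)$ of this vector under $O$.

Each revealed item is the image, under $O$ or $O^T$, of a vector determined by earlier items. By induction and the invariance of Haar measure, given the items revealed before step $k$, the map $O^T$ is a uniformly distributed isometry from $S_k^\perp$ onto $(O^TS_k)^\perp$. So $O^Tz(k)$ is conditionally uniform on the unit sphere of $(O^TS_k)^\perp$.

Multiply it by a fresh chi variable with $\dim S_k^\perp$ degrees of freedom, and add a fresh standard Gaussian vector of $O^TS_k$. The result $\zeta(k)$ is standard Gaussian and independent of everything before it. By induction, $O^TS_k$ lies in the span of the $O^Ty(s)$ and $\zeta(s)$ with $s<k$. This gives (17). ∎

The second lemma is a known type of bound on local spectral measures [19]. We include the short proof.

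**Lemma B.2.** *Let $L$ be as in Assumption 2.3, and let $\Pi$ be its spectral projector for $(0,\lambda]$. Then $\Pi_{ii}\le4\sqrt\lambda$ for every node $i$.*

*Proof.* Suppose that $\alpha=\sqrt{\Pi_{ii}}>0$, and let $v$ be the $i$th column of $\Pi$ divided by $\alpha$. Then $\|v\|=1$, $v_i=\alpha$, $v^TLv\le\lambda$ and $v\perp\mathbf 1_N$. Follow a simple path from $i$ to a node where $v$ is negative, and let $m\ge1$ be the number of steps until the value is first at most $\alpha/2$. Then $m\alpha^2/4\le1$. By the Cauchy–Schwarz inequality along the path, $\lambda\ge\alpha^2/(4m)\ge\alpha^4/16$. ∎

## Appendix C. Proof of Theorem 3.3

*Converse.* Let a scheme attain $(t,s)$, and let $0<\varepsilon<1$. Apply Lemma 3.4 with $\ln(1/r)=(1-\varepsilon)\max\{T/t,S/s\}$. By (13), the pair $(t,s)/(1-\varepsilon)$ belongs to the stated union. Let $\varepsilon\to0$.

*Reduction to lemniscates.* Hilbert's lemniscate theorem [15, Sec. 5.5] states that, for a compact set with connected complement and any open neighbourhood of it, some polynomial has larger modulus everywhere outside the neighbourhood than its maximum on the set. For a symmetric set and neighbourhood, we make the polynomial real by multiplying it by the polynomial with conjugate coefficients.

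Choosing noncritical levels, we can therefore write any admissible $\mathcal D$ as a decreasing intersection of admissible lemniscates $\mathcal D_j$ with smooth boundaries. Along such a sequence, the capacities converge and the equilibrium measures converge weakly [15]. The measures are supported in $\mathcal D_1\setminus\operatorname{int}\mathcal D$, a compact set that avoids $0$ and $\operatorname{supp}\nu$. Since $g(\mathcal D)=\int\ln|w|\,d\omega_{\mathcal D}-\ln\operatorname{cap}\mathcal D$, both $g$ and $J$ converge.

It thus suffices to treat $\mathcal D=\{|R|\le1\}$, where $R$ is a real polynomial of degree $m$ and $R'\ne0$ on $\partial\mathcal D$. Write $\omega,g,J$ for the quantities of this set.

*The scheme.* Let $\Phi_0=1,\Phi_1,\dots$ be the orthonormal polynomials of $\omega$. They have real coefficients and satisfy a recurrence $w\Phi_k=\sum_{j\le k+1}c_{jk}\Phi_j$. Set
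$$u(0)=x,\qquad u(k+1)=c_{k+1,k}^{-1}\Big(y(k)-\sum_{j\le k}c_{jk}u(j)\Big).$$
Then $A_k=\Phi_k$ in (4). The scalars $\Phi_k(w)$ solve the same recursion with $H=\lambda$, $x=1$ and $e(s)=(w-\lambda)\Phi_s(w)$. By (4) and orthonormality,
$$\sum_s\Gamma_{ks}(\lambda)^2=\int\Big|\frac{\Phi_k(w)-\Phi_k(\lambda)}{w-\lambda}\Big|^2d\omega(w). \tag{C.1}$$
Choose the efforts
$$b_k=\max_{\lambda\in\operatorname{supp}\nu}\Phi_k(\lambda)^2+\int\sum_s\Gamma_{ks}^2\,d\nu .$$
By (4), (5) and induction, $E\|u(k)\|_H^2\le b_k\|x\|_H^2$ for all $k$.

*The total effort.* We have $d\omega=|R'(w)||dw|/(2\pi m)$. By Cauchy's formula, evaluation at an interior point $\lambda$ is a bounded functional on polynomials in $L^2(\omega)$. Hence $\sum_k\Phi_k(\lambda)^2<\infty$ on $\operatorname{supp}\nu$.

We also need the classical asymptotics of the Christoffel function, which has a short proof here. For $w\in\partial\mathcal D$ and $j\geq1$, let
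$$\Psi_j(w)=\frac1{jm}\sum_{k<jm}|\Phi_k(w)|^2=\frac1{jm}\max_{\deg f<jm}\frac{|f(w)|^2}{\int|f|^2d\omega}.$$
Test the maximum with
$$f(v)=Y(v)\sum_{k<j}\Big(\frac{R(v)}{R(w)}\Big)^k,\qquad Y(v)=\frac{R(v)-R(w)}{(v-w)R'(w)}.$$
Then $f(w)=j$. The sum of $|Y(v)|^2$ over the roots of $R(v)=R(w)e^{i\theta}$ is continuous in $\theta$ and equals $1$ at $\theta=0$. By (9) and Fejér's theorem, $\int|f|^2d\omega=(1+o(1))j/m$.

Thus $\liminf_j\Psi_j\ge1$ pointwise. Since $\int\Psi_j\,d\omega=1$, it follows that $\Psi_j\to1$ in $L^1(\omega)$. Combining this with (C.1) and Minkowski's inequality gives
$$\sum_{k<jm}b_k=jm\,(J+o(1)).$$

*The contraction.* The polynomial $R^{j-1}$ has norm $1$ in $L^2(\omega)$ and modulus $e^{(j-1)mg}$ at $0$. So some $k<jm$ satisfies $\Phi_k(0)^2\ge e^{2(j-1)mg}/(jm)$. The output $\hat x=u(k)/\Phi_k(0)$ defines a linear scheme with contraction factor at most $b_k/\Phi_k(0)^2=O(j^2e^{-2jmg})$. Letting $j\to\infty$ shows that $(1/g,J/g)$ is a limit of attainable pairs.

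*Unit efforts.* The lower bound follows from Lemma 3.4 with $S=T$. For the upper bound, replace round $k$ by $\lceil b_k\rceil$ unit rounds and average their answers. No second moment increases, and at most $T+S$ rounds are used. ∎

## Appendix D. Proofs of Theorems 3.4–3.6

*Proof of Theorem 3.4.* (i) Summing (3) gives $\sum_iE\|e_i\|^2\le2\sigma^2\|u\|_H^2$, conditionally on the past. By Lemma B.2, the part of $L^\dagger$ belonging to $\Delta_l$ has diagonal entries at most $4\cdot2^l\sqrt\mu/(4^{l-1}\mu)=16/(2^l\sqrt\mu)$. The $e_i$ are uncorrelated, so Assumption 2.2 holds with the stated $\rho_l$, and $W=32\sigma^2\ell^2/\sqrt\mu$.

By (10), $E\|P\hat x(T)\|^2\le288(\tau_0/T)^4\|Px\|^2$. By (14),
$$\Pi_0(\hat x(T)-x)=-\frac1{Q_T}\sum_{t<T}\Big(\sum_{j\le T-t}G_j(0)\Big)\Pi_0e(t).$$
This has mean zero. By Lemma 3.1, $Q_T\ge\eta T(T+1)(2T+1)/12$, so each coefficient has modulus at most $6/T$. Also, $E\|\Pi_0e(t)\|^2\le2\sigma^2N^{-1}E\|u(t)\|_H^2$. Now (10) gives (18).

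Let $\lambda_*\ge\mu$ be the least nonzero eigenvalue of $L$. Taking the trace in Lemma B.2 gives $1/N\le4\sqrt{\lambda_*}$. Hence $\|x\|_{H^\dagger}^2/N\le4\mu^{-1/2}\|Px\|^2$. Since $T_0\ge7\cdot2450\cdot32\,\sigma^2/\sqrt\mu$, each term of (18) is at most $\frac18\|Px\|^2$ at $T=T_0$.

(ii) Let $N\ge4$ be the largest even integer with $\lambda_1\ge\mu$, where $\lambda_j=4\sin^2(\pi j/N)$. Then $\mu\le\lambda_1<4\mu$. For $a\in[1,\Lambda/4]$, consider the $N$-cycle with $\psi_{ji}=0$ and independent Gaussian weights of mean $a$ and variance $\sigma^2a$ on its directed edges. It satisfies Assumptions 2.1, 2.3 and 2.4. Let $\nu_a$ be its measure (6).

Apply Lemma 3.4 with $r=0.6$, so that $\ln(1/r)>1/2$. The set $\mathcal D=\{|p|\le r\}$ is the same for every $a$. Its interior contains all the eigenvalues $a\lambda_j$, and these fill $[\lambda_1,\Lambda]$ because $\lambda_{j+1}\le4\lambda_j$ and $\lambda_{N/2}=4$. Lemma 3.3 gives $g(\mathcal D)\le8/\sqrt\kappa$, so $T\ge\sqrt\kappa/16$.

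The functional $J$ is linear in the measure. Thus (13) also holds for the average $\nu=\int_1^4\nu_a\,da/(a\ln4)$, whose density is
$$\nu'(\lambda)=\frac{2\sigma^2}{N\ln4}\,\#\{1\le j<N:\ \lambda/4\le\lambda_j\le\lambda\}.$$
For $\lambda\in[\lambda_1,4)$, choose $m<N/2$ with $\lambda_m\le\lambda<\lambda_{m+1}$. Every integer $j\in[(m+1)/2,m]$ is counted, and so is $N-j$. The count is therefore at least $2(m+1)/3\ge N\sqrt\lambda/(3\pi)$, and $\nu'(\lambda)\ge\sigma^2\sqrt\lambda/7$. Lemma 3.3 on $[\lambda_1,\Lambda]$ gives
$$\frac{J(\mathcal D,\nu)}{g(\mathcal D)}\ge\frac{\sigma^2\ln^2(4/\lambda_1)}{112\pi\sqrt{\lambda_1}}\ge\frac{\sigma^2\ln^2(1/\mu)}{224\pi\sqrt\mu}.$$
The second bound follows from (13).

(iii) We have $\Pi_0(\hat x-x)=\sum_sh_s\Pi_0e(s)$ and $(p(H)-I)x=H\sum_sh_sE[u(s)]$. By the Cauchy–Schwarz and Jensen inequalities,
$$E\|\Pi_0(\hat x-x)\|^2=\frac{2\sigma^2}N\sum_sh_s^2E\|u(s)\|_H^2\ge\frac{2\sigma^2}{NT}\|(p(H)-I)x\|_{H^\dagger}^2 .$$
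The contraction hypothesis implies $|p|\le1/2$ on the nonzero spectrum, which completes the proof. ∎

*Proof of Theorem 3.5.* We work in error coordinates, writing $x$ for $x-x^*$ and $u(k)$ for $u(k)-q(k)x^*$. By the Gaussian fourth moment formula, the conditional covariance of $e(k)$ is
$$\big(\|u(k)\|_H^2+\sigma_0^2q(k)^2\big)H+Hu(k)u^T(k)H. \tag{D.1}$$

(i) By (D.1), Assumption 2.2 holds with $\rho_l=2d_l$ after replacing $\|u(k)\|_H^2$ by $\|u(k)\|_H^2+\sigma_0^2q(k)^2$. The conditional mean of $\|e(k)\|_{H^{-1}}^2$ is at most $2d$ times the same quantity.

Consider one run of length $T'\ge T_0$. Let $V=\sum_{k\le T'}E\|u(k)\|_H^2$ and $Z=\sigma_0^2\sum_{k\le T'}q(k)^2$. The argument of (15) gives $V+Z\le8T'\|x\|_{H^{-1}}^2+2Z$.

For $\lambda\in\Delta_l$, Lemma 3.1 and $2^l\rho_l/\phi_l\le W$ give $\lambda^2G_k^2\le1/(2\rho_l)\le1/4$. Hence $|\sum_{j\le k}G_j|=|s_k+G_k/2|\le3/\lambda$. Summing (14) over $k$, we obtain
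$$E\Big\|\sum_{k\le T'}u(k)\Big\|_H^2\le4T'^2\|x\|_{H^{-1}}^2+18d(V+Z)\le5T'^2\|x\|_{H^{-1}}^2+36dZ,$$
because $T'\ge144d$. Since $Z/Q_{T'}^2\le6\sigma_0^2/T'$, one run satisfies
$$E\|\hat x(T')\|_H^2\le180\Big(\frac{\tau_0}{T'}\Big)^4\|x\|_H^2+\frac{216\sigma_0^2d}{T'}\le\frac{T_0}{8T'}\|x\|_H^2+\frac{216\sigma_0^2d}{T'}.$$
After $j$ runs of length $T_0$, the mean square error is at most $8^{-j}\|x\|_H^2+247\sigma_0^2d/T_0$. Here $j\ge T/(4T_0)$. One more application with $T'\ge T/2$ proves (i).

(ii) For $a\in(1,4]$, let $H_a$ have the eigenvalue $\lambda_{a,l}=a4^{l-1}\mu$ with multiplicity $d_l$ for each $l$. By (D.1), relation (5) holds with "$\ge$" for $\nu_a=\sum_ld_l\lambda_{a,l}^2\delta_{\lambda_{a,l}}$.

The contraction hypothesis gives $|p|\le1/2$ on $(\mu,\Lambda]$, and so on $[\mu,\Lambda]$. Thus $\mathcal D=\{|p|\le0.6\}$ is admissible for this interval. By Lemma 3.4, it satisfies (13) for every $\nu_a$. Averaging over $a$ with density $4/(3a^2)$ gives the measure with density $4^l\mu d_l/3$ on $\Delta_l$. By (16) with $\rho_l=d_l$, we get $T\ge W_d/110$. ∎

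*Proof of Theorem 3.6.* Drop the index $t$, and let $Z=X-\alpha\tilde d$. Theorem 3.4(i), including the unbiasedness of the average, gives
$$E\|X(t+1)-X^*\|^2\le E\|Z-X^*\|^2-\tfrac34E\|PZ\|^2 .$$
Let $R_t=E\|X(t)-X^*\|^2$. By strong monotonicity of the subdifferentials and $\Pi_0d^*=0$,
$$E\|Z-X^*\|^2\le(1-2\mu_f\alpha)R_t-2\alpha E\langle d^*,X\rangle+\alpha^2E\|\tilde d\|^2 .$$
Since $\langle d^*,X\rangle=\langle d^*,PZ\rangle+\alpha\langle d^*,\tilde d\rangle$, Young's inequality gives
$$-2\alpha\langle d^*,X\rangle\le\tfrac34\|PZ\|^2+\tfrac73\alpha^2\|d^*\|^2+\alpha^2\|\tilde d\|^2 .$$
By (19) and $2C_1^2\alpha\le\mu_f$, these inequalities yield $R_{t+1}\le(1-\mu_f\alpha)R_t+5NC_2^2\alpha^2$. With $s=t+t_0$, it follows that
$$s(s-1)R_{t+1}\le(s-1)(s-2)R_t+20NC_2^2/\mu_f^2 .$$
Summing over $t$ and using $t_0\ge2$ completes the proof. ∎
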